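# Super-resolution with Nested Arrays: The Optimal Spatio-temporal Trade-off for a Fixed Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested array with $P$ sensors can resolve sources whose separation is of order $1/P^2$. For a fixed number $S$ of such sources, Sarangi, Hücümenoğlu, Rajamäki and Pal proved that order $\ln(P)/\epsilon^2$ snapshots suffice for matching distance error $\epsilon$. We determine the exact order of this sample complexity. For fixed source powers, noise power and confidence level, it is
$$
\Theta\Big(1+\frac{1}{P^{4+1/m}\,\epsilon^2}\Big),\qquad m=\begin{cases}1,&S\le3,\\ \lceil S/2\rceil,&S\ge4.\end{cases}
$$
Coarray ESPRIT followed by a local likelihood maximization attains this order. The lower bound applies to every estimator. The result improves, by a power of $P$, on the order $P^{-4}\epsilon^{-2}$ that follows from optimal spectral estimation on the coarray. It also shows that the $P^{-5}$ law suggested by the Cramér–Rao bound holds uniformly over separated sources if and only if $S\le3$. The upper bound holds at every signal-to-noise ratio (SNR), and the error bound tends to zero with the noise power.

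## I. Introduction

A nested array [2] combines a dense uniform linear array (ULA) with a sparse one. Its difference coarray has $\Theta(P^2)$ consecutive elements, which makes it attractive for direction-of-arrival (DOA) estimation. Since the coarray is formed from estimated correlations, a basic question is how many snapshots $L$ a given accuracy requires.

Sarangi et al. [1] gave a non-asymptotic answer for Coarray ESPRIT. For $S=O(1)$ sources at separation $\Omega(1/P^2)$, order $\ln(P)/\epsilon^2$ snapshots guarantee error $\epsilon$. To tell the sources apart, however, $\epsilon$ must be smaller than the separation. Their condition then asks for order $P^4\ln P$ snapshots. Yang and Wang [3] proved an $L^{-1/2}$ error bound that also covers more sources than sensors.

Related progress concerns spectral estimation from uniform samples. Ding et al. [4] found the optimal error scaling of ESPRIT under independent noise, and Huang and Liu [5] sharpened its analysis for clustered frequencies. Fannjiang, Li and Liao [6] proved that Gradient-MUSIC is minimax optimal under arbitrary bounded perturbations. Applied to the coarray, their theorem reduces the snapshot requirement to order $1+P^{-4}\epsilon^{-2}$. This is the best uniform guarantee that we know how to derive from the literature.

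On the other side, Wang, Zhang and Nehorai [7] showed that the Cramér–Rao bound of a nested array decays as $P^{-5}$ for non-degenerate source placements. Between them, these results leave open which exponent from $4$ to $5$ is correct under a separation condition alone.

**Contributions:** We show that the exponent is $4+1/m$. First, we prove a finite-snapshot error bound for maximum likelihood (ML) estimation that is uniform over all separated configurations and explicit in the SNR and the dynamic range (Theorem 4). Second, we construct configurations on which no estimator has a better order (Theorem 5). Both proofs depend on one count: the number of sources that look like a given source to the sparse subarray and cannot be isolated by the dense one. To initialize the likelihood search, we also show that Coarray ESPRIT alone attains the order $1+P^{-4}\epsilon^{-2}$ (Theorem 1).

*Notations:* We write $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=\exp(j2\pi t)$, and $|t|_{\mathbb T}$ for the distance from $t$ to the nearest integer. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\sigma_i$ denotes the $i$-th largest singular value. For a trigonometric polynomial, $\|\cdot\|_2$ is the Euclidean norm of its coefficients and $\|\cdot\|_\infty$ is its maximum modulus. Unless stated otherwise, the positive constants $c,C,P_0$ and those implied by $\lesssim$ depend only on $S$ and the separation constant $\gamma$.

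## II. Background on Nested Arrays

Let $N_1=\lceil P/2\rceil$, $N_2=\lfloor P/2\rfloor$, $N=N_1+1$ and $M=NN_2$. In half wavelengths, the sensors are located at
$$
\mathbb S=\{1,\dots,N_1\}\cup\{N,2N,\dots,N_2N\}.
$$
We call the two parts the *inner* and *outer* subarrays. The difference set of $\mathbb S$ is $\{-(M-1),\dots,M-1\}$, and $P^2/4+1\le M\le P^2/2$ for $P\ge4$.

A source at angle $\theta_i$ has normalized DOA $\omega_i=\sin(\theta_i)/2\in\mathbb T$. Put $\mathbf a(\omega)=(e(k\omega))_{k\in\mathbb S}$ and $\mathbf A=[\mathbf a(\omega_1),\dots,\mathbf a(\omega_S)]$. The snapshots are
$$
\mathbf y(t)=\mathbf A\mathbf x(t)+\mathbf n(t),\qquad t=1,\dots,L.
$$
We use the statistical model of [1].

- **[A1] Sources:** The $\mathbf x(t)$ are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf P)$, where $\mathbf P=\mathrm{diag}(p_1,\dots,p_S)$ and $p_i>0$.
- **[A2] Noise:** The $\mathbf n(t)$ are i.i.d. $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ with $\sigma>0$, independent of the sources.
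- **[A3] Separation:** $S$ is known and fixed, and $\Delta_{\min}:=\min_{i\ne k}|\omega_i-\omega_k|_{\mathbb T}\ge\gamma/M$ for a fixed $\gamma>0$.

The covariance matrix is $\mathbf R=\mathbf{APA}^H+\sigma^2\mathbf I$. Errors are measured by the matching distance
$$
\mathrm{md}(\boldsymbol\omega,\widehat{\boldsymbol\omega})=\min_\pi\max_i|\omega_i-\widehat\omega_{\pi(i)}|_{\mathbb T},
$$
where $\pi$ ranges over permutations.

**Definition 1 (Model parameters).** The dynamic range, the effective noise level and the aliasing order are
$$
\kappa=\frac{p_{\max}}{p_{\min}},\qquad \nu=\frac{\sigma^2}{Pp_{\max}},\qquad m=\begin{cases}1,&S\le3,\\ \lceil S/2\rceil,&S\ge4.\end{cases}
$$

### A. Finite-Snapshot Estimators

Let $\widehat{\mathbf R}=L^{-1}\sum_t\mathbf y(t)\mathbf y(t)^H$. For $|k|<M$, let $\hat t_k$ be the average of the entries of $\widehat{\mathbf R}$ whose sensor locations differ by $k$. Put $t_k=\mathbb E\hat t_k$ and $\xi_k=\hat t_k-t_k$.

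*Coarray ESPRIT* takes orthonormal eigenvectors $\widehat{\mathbf U}$ for the $S$ largest eigenvalues of the $M\times M$ matrix $(\hat t_{k-l})$. It returns the arguments of the eigenvalues of $\widehat{\mathbf U}_0^\dagger\widehat{\mathbf U}_1$, divided by $2\pi$. The matrix subscripts $0$ and $1$ denote deletion of the last and the first row, respectively.

A *candidate* is a triple $\vartheta'=(\boldsymbol\omega',\mathbf p',\sigma')$ with $\boldsymbol\omega'\in\mathbb T^S$, $p_i'\ge0$ and $\sigma'>0$. Its DOAs need not be separated. Its covariance matrix and its stochastic ML cost [8] are
$$
\mathbf R'=\sum_{i=1}^Sp_i'\,\mathbf a(\omega_i')\mathbf a(\omega_i')^H+\sigma'^2\mathbf I,\qquad
\mathcal L(\vartheta')=\ln\det\mathbf R'+\mathrm{tr}(\mathbf R'^{-1}\widehat{\mathbf R}).
$$
The true triple is denoted by $\vartheta$.

**Definition 2 (Likelihood estimators).** *Global ML* returns the DOAs of any candidate whose cost is within $1/L$ of the infimum. *Refined ESPRIT* does the same among candidates with $|\omega_i'-\widetilde\omega_i|_{\mathbb T}\le1/M$ for all $i$, where $\widetilde{\boldsymbol\omega}$ is the output of Coarray ESPRIT.

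Neither estimator needs the powers, the noise level or $\gamma$. The infima are finite on the events used in our proofs (Appendix B). If an infimum is not finite, the output may be arbitrary.

### B. Review of Existing Finite-Snapshot Guarantees

Theorem 5 of [1] assumes $\Delta_{\min}\ge5\gamma_0/P^2$ with $\gamma_0>1$, which implies [A3] with $\gamma=1$. It also assumes a lower bound on the SNR. In our notation, it guarantees error $\epsilon$ with probability $1-\delta$ when
$$
L\ge C(S,\gamma_0)\,\kappa^2(1+P\nu)^2\,\frac{\ln(8P^2/\delta)}{\epsilon^2}.\tag{1}
$$

For $\Delta_{\min}\ge4/M$, one can instead remove the noise power from $\hat t_0$ and apply [6, Theorem 4.1]. The error is then of order $\|\boldsymbol\xi\|_2/(p_{\min}M^{3/2})$. At fixed powers, $\|\boldsymbol\xi\|_2$ is of order $\sqrt{M/L}$, so this error is of order $P^{-2}L^{-1/2}$.

The bound of [6] is optimal for arbitrary perturbations of that size. Going further requires the structure of the sampling error, which is small in directions where $\mathbf R$ is small. We therefore measure covariance errors relative to $\mathbf R$.

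## III. Performance Analysis of Refined ESPRIT with Finite Snapshots

Throughout this section we assume [A1–A3] and $P\ge16S$, unless stated otherwise. Since decreasing $\gamma$ weakens [A3], the proofs take $\gamma\le1$.

### A. Polynomials with Prescribed Nulls

The next lemma is a version of the localized Lagrange polynomials used to study Vandermonde matrices in [9], [10].

**Lemma 1.** Let $n\ge8S$ and $K=\lfloor n/(8S)\rfloor$. Let $z_0\in\mathbb T$, and let $Z\subset\mathbb T\setminus\{z_0\}$ have at most $2S$ points. Put
$$
\Gamma=\prod_{z\in Z}\max\Big(1,\frac1{n|z-z_0|_{\mathbb T}}\Big).
$$
There is a polynomial $q(t)=\sum_{k=1}^{n-K}q_ke(kt)$ such that:

1. $q(z_0)=1$ and $q=0$ on $Z$;
2. $\|q\|_\infty\lesssim\Gamma$ and $\|q\|_2\lesssim\Gamma/\sqrt n$;
3. $|q(t)|\lesssim1$ whenever $|t-z_0|_{\mathbb T}\le|z-z_0|_{\mathbb T}$ for all $z\in Z$.

*Proof.* For $z\in Z$, put $s=|z-z_0|_{\mathbb T}$ and $k_z=\min(K,\lfloor1/(2s)\rfloor)$. Then $\min(Ks,1/4)\le k_zs\le1/2$. Define
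$$
\phi_z(t)=\frac{1-e(k_z(t-z))}{1-e(k_z(z_0-z))}.
$$
The denominator has modulus at least $4k_zs\gtrsim\min(1,ns)$. Hence
$$
\|\phi_z\|_\infty\lesssim\max\Big(1,\frac1{ns}\Big),\qquad|\phi_z(t)-1|\le\frac{\pi|t-z_0|_{\mathbb T}}{2s}.
$$
With $n_0=\lfloor n/2\rfloor$, take
$$
q(t)=\Big(\frac1{n_0}\sum_{k=1}^{n_0}e(k(t-z_0))\Big)\prod_{z\in Z}\phi_z(t).
$$
Its largest frequency is at most $n/2+2SK\le n-K$. The first factor has maximum modulus $1$ and coefficient norm $n_0^{-1/2}$. The claims follow, using Parseval's identity for $\|q\|_2$. ∎

### B. Error of the Initial Estimate

**Theorem 1.** Let $0<\delta<1$ and $\epsilon>0$. Coarray ESPRIT has matching distance error at most $\epsilon$ with probability at least $1-\delta$ if
$$
L\ge C\kappa^2(1+P\nu)^2\ln(2/\delta)\,\max\Big(1,\frac1{P^4\epsilon^2}\Big).
$$
If $\Delta_{\min}\ge5/P^2$, this holds for every $P\ge4$, with $C$ bounded by a polynomial in $S$.

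*Proof.* See Appendix A. ∎

### C. Relative Covariance Estimation Error

For $\varrho\ge1$, define
$$
\mathcal N_\varrho=\{\boldsymbol\omega':\ \max_i|\omega_i'-\omega_i|_{\mathbb T}\le\varrho/M\}.
$$
In particular, $\mathcal N_M=\mathbb T^S$. Every candidate that fits the data about as well as the truth has a small relative covariance error, whatever the SNR and the conditioning of $\mathbf A$.

**Theorem 2.** Let $\varrho\ge1$, $0<\delta<1$ and $L\ge C\ln(2\varrho/\delta)$. With probability at least $1-\delta$, every candidate with $\boldsymbol\omega'\in\mathcal N_\varrho$ and $\mathcal L(\vartheta')\le\mathcal L(\vartheta)+1/L$ satisfies
$$
\|\mathbf R^{-1/2}(\mathbf R'-\mathbf R)\mathbf R^{-1/2}\|_2\le C\sqrt{\frac{\ln(2\varrho/\delta)}L}.
$$

*Proof.* See Appendix B. ∎

### D. Angle Estimation Error of the Likelihood Estimators

The following deterministic theorem converts relative covariance error into DOA error. It is the step that produces the exponent $m$.

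**Theorem 3.** Suppose that a candidate satisfies
$$
\|\mathbf R^{-1/2}(\mathbf R'-\mathbf R)\mathbf R^{-1/2}\|_2\le\eta\le\frac{c}{\kappa(1+\nu)}.\tag{2}
$$
Then $\mathrm{md}(\boldsymbol\omega,\boldsymbol\omega')\le1/M$ and
$$
\mathrm{md}(\boldsymbol\omega,\boldsymbol\omega')\le C\kappa\,\frac{\nu^{1/(2m)}+\nu}{M}\,\eta.
$$

*Proof.* See Appendix C. ∎

Together, the three theorems give the main upper bound.

**Theorem 4.** Let $0<\delta<1$. With probability at least $1-\delta$,
$$
\mathrm{md}(\boldsymbol\omega,\widehat{\boldsymbol\omega})\le C\kappa\,\frac{\nu^{1/(2m)}+\nu}{P^2}\sqrt{\frac{\ln(2/\delta)}L}\tag{3}
$$
in each of the following cases:

- (a) $\widehat{\boldsymbol\omega}$ is given by Refined ESPRIT and $L\ge C\kappa^2(1+P\nu)^2\ln(2/\delta)$;
- (b) $\widehat{\boldsymbol\omega}$ is given by Global ML and $L\ge C\kappa^2(1+\nu)^2\ln(2P/\delta)$.

*Proof.* (a) Apply Theorem 1 with $\epsilon=1/M$ and Theorem 2 with $\varrho=2$, each with failure probability $\delta/2$. After relabeling, the search region contains $\boldsymbol\omega$ and lies in $\mathcal N_2$. The selected candidate therefore has cost at most $\mathcal L(\vartheta)+1/L$. By Theorem 2 and the assumption on $L$, it satisfies (2) with $\eta\lesssim\sqrt{\ln(2/\delta)/L}$. Theorem 3 gives (3).

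(b) Apply Theorem 2 with $\varrho=M$ and with $\varrho=1$, each with failure probability $\delta/2$. On the first event, the selected candidate satisfies (2). Theorem 3 then places its DOAs in $\mathcal N_1$ after relabeling. The second event improves $\eta$ to order $\sqrt{\ln(2/\delta)/L}$, and another application of Theorem 3 gives (3). ∎

**Spatio-temporal trade-off:** By part (a), error $\epsilon$ is guaranteed once
$$
L\ge C\kappa^2\ln(2/\delta)\,\max\Big((1+P\nu)^2,\ \frac{\nu^{1/m}+\nu^2}{P^4\epsilon^2}\Big).\tag{4}
$$
Up to constants, (4) asks for no more snapshots than (1) over the whole meaningful range $\epsilon\le1/2$. At fixed powers, a number of snapshots independent of $P$ gives error of order $P^{-2-1/(2m)}$. For the same accuracy, (1) asks for order $P^{4+1/m}\ln P$ snapshots.

**Effect of the SNR:** Condition (1) does not relax indefinitely as $\sigma\to0$, in agreement with the error floor of Coarray ESPRIT observed in [1]. In contrast, the right side of (3) tends to zero with $P$ and $L$ fixed. At the other extreme, part (b) shows that for bounded $\kappa$, order $\ln P$ snapshots resolve the sources even when $p_{\min}/\sigma^2$ is of order $1/P$.

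## IV. A Closer Look at Aliasing and the Necessary Number of Snapshots

In this section, put
$$
\bar\nu=\kappa\nu=\frac{\sigma^2}{Pp_{\min}},\qquad h=\min(1,\bar\nu^{1/(2m)}),
$$
and label the sources so that $p_1=p_{\min}$.

### A. Hiding the Displacement of a Source

A displacement is hard to detect when the existing steering vectors nearly reproduce it.

**Lemma 2.** Let $\mathbf R'$ be obtained from $\mathbf R$ by replacing $\omega_1$ with $\omega_1'$. Suppose that
$$
\mathbf a(\omega_1')-\mathbf a(\omega_1)=\mathbf{Ac}+\mathbf r.
$$
Put $\tau=\|\mathbf c\|_2+\|\mathbf r\|_\infty/\sqrt{\bar\nu}$ and $b=2\tau\min(1,\bar\nu^{-1/2})+\tau^2$. If $b\le1/2$, then the Kullback–Leibler divergence satisfies
$$
\mathrm{KL}\big(\mathcal{CN}(\mathbf 0,\mathbf R')\,\|\,\mathcal{CN}(\mathbf 0,\mathbf R)\big)\le b^2.
$$

*Proof.* Write $\mathbf a=\mathbf a(\omega_1)$ and $\mathbf w=\mathbf{Ac}+\mathbf r$. Since $\mathbf R\succeq p_1\mathbf{AA}^H$ and $\mathbf R\succeq\sigma^2\mathbf I$,
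$$
\sqrt{p_1}\|\mathbf R^{-1/2}\mathbf w\|_2\le\tau,\qquad\sqrt{p_1}\|\mathbf R^{-1/2}\mathbf a\|_2\le\min(1,\bar\nu^{-1/2}).
$$
We have $\mathbf R'-\mathbf R=p_1(\mathbf{aw}^H+\mathbf{wa}^H+\mathbf{ww}^H)$. The eigenvalues $\mu_k$ of $\mathbf R^{-1/2}\mathbf R'\mathbf R^{-1/2}$ therefore satisfy $\sum_k(\mu_k-1)^2\le b^2$. The divergence equals $\sum_k(\mu_k-1-\ln\mu_k)$, and $\mu-1-\ln\mu\le(\mu-1)^2$ for $\mu\ge1/2$. ∎

**Theorem 5.** Fix $S\ge1$ and any $\gamma>0$. Let $P\ge P_0$, $p_{\min}/\sigma^2\le P$, $0<\delta<1/4$ and $0<\epsilon\le ch/P^2$. Suppose that, under [A1–A2], an estimator has error at most $\epsilon$ with probability at least $1-\delta$ for every configuration satisfying [A3]. Then
$$
L\ge c\,\frac{\bar\nu^{1/m}+\bar\nu^2}{P^4\epsilon^2}\,\ln\frac1{4\delta}.\tag{5}
$$
This holds even if the estimator knows $\mathbf P$ and $\sigma$.

*Proof.* Put $d=3M\epsilon$. For small $c$ we have $d<\min(h,\gamma)$.

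For $x\in\mathbb Z$ and $y\in\mathbb R$, let $(x,y)$ stand for the DOA $x/N+y/M$, with steering vector $\mathbf a(x,y)$. These coordinates have two useful properties.

- The entry at the outer sensor $kN$ is $\varphi(y)=e(ky/N_2)$, which does not depend on $x$. Since $|\varphi^{(l)}|\le(2\pi)^l$, every divided difference $\varphi[\cdots]$ of order $l$ has modulus at most $(2\pi)^l/l!$.
- For fixed $x$, each inner entry is $(2\pi/N_2)$-Lipschitz in $y$.

Put $y_*=\gamma+S$. In each case below, source 1 is moved from $(0,y_0)$ to $(0,y_0+d)$. Sources not otherwise specified are placed at $(x,0)$, for distinct unused $x\in\{1,\dots,S\}$.

**Case I ($S\le3$ or $\bar\nu\ge1$).** Take $y_0=0$ and $\mathbf c=\mathbf 0$. Then $\|\mathbf r\|_\infty\le2\pi d$, so $\tau\le2\pi d/\sqrt{\bar\nu}$.

**Case II ($S=4$ and $\bar\nu<1$).** Take $y_0=0$, and place the other sources at $(0,y_*)$, $(1,h)$ and $(1,y_*)$. Choose
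$$
\mathbf{Ac}=\frac dh\big[\mathbf a(1,h)-\mathbf a(1,y_*)+\mathbf a(0,y_*)-\mathbf a(0,0)\big].
$$
An outer entry of $\mathbf r$ equals
$$
\varphi(d)-\varphi(0)-\frac dh\big(\varphi(h)-\varphi(0)\big)=d(d-h)\,\varphi[0,h,d].
$$
Its modulus is $\lesssim dh=dh^{m-1}$.

**Case III ($S\ge5$ and $\bar\nu<1$).** Put $n=m-1\ge2$, so that $2n+1\le S$. Place sources at $(l,lh)$ and $(l,y_*)$ for $l=1,\dots,n$.

Let $Q(y)=\prod_{l=1}^n(y-lh)$. This polynomial vanishes at $h$ and $2h$ and has constant sign between them. Hence $Q(y+d)-Q(y)$ has opposite signs at $y=h$ and $y=2h-d$. Choose $y_0\in(h,2h-d)$ with
$$
Q(y_0+d)=Q(y_0).
$$

Let $\ell_1,\dots,\ell_n$ be the Lagrange basis polynomials for the nodes $h,\dots,nh$. Put $\alpha_l=\ell_l(y_0+d)-\ell_l(y_0)$. Then $\sum_l\alpha_l=0$, and rescaling by $h$ shows that $|\alpha_l|\lesssim d/h$. Choose
$$
\mathbf{Ac}=\sum_{l=1}^n\alpha_l\big[\mathbf a(l,lh)-\mathbf a(l,y_*)\big].
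$$
The terms at $y_*$ cancel on the outer subarray. By the interpolation remainder formula, an outer entry of $\mathbf r$ equals
$$
\begin{aligned}
&Q(y_0+d)\,\varphi[h,\dots,nh,y_0+d]-Q(y_0)\,\varphi[h,\dots,nh,y_0]\\
&\qquad=Q(y_0)\,d\;\varphi[h,\dots,nh,y_0,y_0+d].
\end{aligned}
$$
Its modulus is $\lesssim dh^n=dh^{m-1}$.

**Bounding the divergence.** In Cases II and III, $\mathbf{Ac}$ is a sum of differences of steering vectors with equal $x$, with coefficients $\lesssim d/h$. The inner entries of $\mathbf r$ are therefore $\lesssim dy_*/(hP)$. Thus
$$
\|\mathbf c\|_2\lesssim\frac dh,\qquad\|\mathbf r\|_\infty\lesssim\frac dh\Big(h^m+\frac{y_*}P\Big),\tag{6}
$$
with constants depending only on $S$. Here $h^m=\sqrt{\bar\nu}$, and the SNR assumption gives $1/P\le\sqrt{\bar\nu}$. So $\tau\lesssim d/h$.

In all three cases, we obtain $b\lesssim d/h$ if $\bar\nu<1$ and $b\lesssim d/\bar\nu$ if $\bar\nu\ge1$. For small $c$, Lemma 2 applies. The divergence per snapshot is then
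$$
\mathrm{KL}\lesssim\frac{d^2}{\bar\nu^{1/m}+\bar\nu^2}.
$$

**Reduction to testing.** In either configuration, sources with equal $x$ are at least $\gamma/M$ apart. Sources with different $x$ are at least $1/N-y_*/M\ge\gamma/M$ apart when $P\ge P_0$. Both configurations thus satisfy [A3], and their matching distance is $d/M=3\epsilon$.

The estimator therefore yields a test between them whose two error probabilities are at most $\delta$. By the Bretagnolle–Huber inequality [11, Ch. 2], the sum of the error probabilities of any test is at least $\frac12\exp(-L\cdot\mathrm{KL})$. Hence $L\cdot\mathrm{KL}\ge\ln(1/(4\delta))$, which gives (5). ∎

### B. The Exact Order of the Sample Complexity

**Corollary 1.** Fix $S$, $\gamma$, the source powers, $\sigma>0$ and $\delta\in(0,1/4)$. Let $L^*(P,\epsilon)$ be the least positive number of snapshots with which some estimator has error at most $\epsilon$, with probability at least $1-\delta$, for every configuration satisfying [A3]. For all sufficiently large $P$ and all $\epsilon>0$,
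$$
L^*(P,\epsilon)=\Theta\Big(1+\frac1{P^{4+1/m}\epsilon^2}\Big),
$$
with constants depending only on the fixed quantities. Refined ESPRIT attains this order.

*Proof.* Both $\nu$ and $\bar\nu$ are of order $1/P$, so (4) gives the upper bound. For $\epsilon\le ch/P^2$, the lower bound follows from (5) and $L^*\ge1$. For larger $\epsilon$, the term $P^{-4-1/m}\epsilon^{-2}$ is bounded, and $L^*\ge1$ suffices. ∎

**Role of the number of sources:** The exponent is $5$ for up to three sources, $9/2$ for four, and $13/3$ for five or six. It decreases to $4$ as $S$ grows. Thus the $P^{-5}$ behavior found in [7] holds uniformly exactly when $S\le3$. The exponent $4$ is not optimal for any fixed $S$.

**Role of the separation:** At fixed SNR, (6) still gives $\tau\lesssim d/h$ when $y_*$ is of order $\sqrt P$. Corollary 1 therefore remains true if the separation requirement is raised to $P^{-3/2}$. The loss relative to $P^{-5}$ persists far above the resolution limit of the coarray.

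## V. Conclusion

For a fixed number of separated sources at fixed powers, we determined the optimal order of the snapshot complexity of the nested array. A likelihood refinement of Coarray ESPRIT attains it.

Several questions remain open. The lower bound does not cover SNRs above $P$. The dependence of (3) on $\kappa$ is shown to be sharp only for $\nu\ge1$, and the constants are not optimized in $S$. Finally, the refinement is a nonconvex problem in $2S+1$ real variables. Our guarantee covers every approximate minimizer, but we do not analyze a particular numerical solver.

## Appendix A

### A. A Perturbation Bound for Coarray ESPRIT

Let $\mathbf V=(e(k\omega_i))_{0\le k<M,\,1\le i\le S}$ and $\mathbf D=\mathrm{diag}(e(\omega_i))$, so that $\mathbf V_1=\mathbf V_0\mathbf D$. Put
$$
\chi=\frac{\sqrt M}{\sigma_S(\mathbf V_0)},\qquad\zeta=\frac{\|\boldsymbol\xi\|_2}{p_{\min}\sqrt M}.
$$
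In this subsection, implied constants are polynomial in $S$ and $\chi$. We call $\zeta$ small if it is below the reciprocal of a suitable such polynomial.

**Lemma 3.** If $\zeta$ is small, the error of Coarray ESPRIT is $\lesssim\zeta/M$.

The proof uses a perturbed Vandermonde basis, as in [5]. The factor $1/M$ then comes from a cancellation due to the Toeplitz structure. Such cancellations were exploited for independent noise in [4].

*Proof.* Let $\mathbf E=(\xi_{k-l})$. Then $\|\mathbf E\|_2\le\|\boldsymbol\xi\|_1\le\sqrt2\,\zeta Mp_{\min}$. Every row and column of $\mathbf E$ has norm at most $\zeta p_{\min}\sqrt M$.

*Choice of basis.* Put $\mathbf H=(\hat t_{k-l})-\sigma^2\mathbf I=\mathbf{VPV}^H+\mathbf E$, and write $\mathbf H\widehat{\mathbf U}=\widehat{\mathbf U}\boldsymbol\Lambda$. By Weyl's inequality, the diagonal entries of $\boldsymbol\Lambda$ are at least $p_{\min}M/\chi^2-\|\mathbf E\|_2>2\|\mathbf E\|_2$.

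The component of $\widehat{\mathbf U}$ orthogonal to the range of $\mathbf V$ equals that of $\mathbf E\widehat{\mathbf U}\boldsymbol\Lambda^{-1}$, so it has norm at most $1/2$. Hence $\sigma_S(\mathbf V^H\widehat{\mathbf U})\ge\sigma_S(\mathbf V)/2$. Define
$$
\mathbf W=\widehat{\mathbf U}(\mathbf V^H\widehat{\mathbf U})^{-1},\qquad\mathbf B=\mathbf{HWP}^{-1}=\mathbf V+\mathbf{EWP}^{-1},\qquad\mathbf Q=\mathbf V^H\mathbf B.
$$
Both $\mathbf W$ and $\mathbf B$ are bases for the range of $\widehat{\mathbf U}$.

Since $\|\mathbf W\|_2\lesssim M^{-1/2}$, we have $\|\mathbf B-\mathbf V\|_2\lesssim\zeta\sqrt M$, and the rows of $\mathbf B$ have norm $\lesssim1$. For small $\zeta$, it follows that
$$
\|\mathbf B\|_2\lesssim\sqrt M,\qquad\sigma_S(\mathbf B_0)\gtrsim\sqrt M,\qquad\|\mathbf Q^{-1}\|_2\lesssim1/M.
$$
As $\mathbf V^H\mathbf W=\mathbf I$, we have $\mathbf W=\mathbf{BQ}^{-1}$. The rows of $\mathbf W$ thus have norm $\lesssim1/M$.

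*The shift residual.* Put
$$
\mathbf X=\mathbf B_1-\mathbf B_0\mathbf D=\big[(\mathbf{EW})_1-(\mathbf{EW})_0\mathbf D\big]\mathbf P^{-1}.
$$
Let $\mathbf E'$ be the leading $(M-1)\times(M-1)$ block of $\mathbf E$. Because $\mathbf E$ is Toeplitz, each of $(\mathbf{EW})_1-\mathbf E'\mathbf W_1$ and $(\mathbf{EW})_0-\mathbf E'\mathbf W_0$ is part of one column of $\mathbf E$ times one row of $\mathbf W$. Therefore
$$
\|\mathbf X\|_2\lesssim\zeta M\|\mathbf W_1-\mathbf W_0\mathbf D\|_2+\zeta/\sqrt M.\tag{7}
$$
Moreover,
$$
\mathbf W_1-\mathbf W_0\mathbf D=\mathbf{XQ}^{-1}+\mathbf B_0\mathbf Q^{-1}(\mathbf{QD}-\mathbf{DQ})\mathbf Q^{-1}.
$$
Up to single-row terms of norm $\lesssim1$, the matrix $\mathbf{DQ}$ equals $\mathbf{DV}_1^H\mathbf B_1=\mathbf V_0^H\mathbf B_1$, and $\mathbf{QD}$ equals $\mathbf V_0^H\mathbf B_0\mathbf D$. Hence $\|\mathbf{QD}-\mathbf{DQ}\|_2\lesssim\sqrt M\|\mathbf X\|_2+1$, and
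$$
\|\mathbf W_1-\mathbf W_0\mathbf D\|_2\lesssim\|\mathbf X\|_2/M+M^{-3/2}.
$$
Substituting in (7) and absorbing the term $\zeta\|\mathbf X\|_2$ gives $\|\mathbf X\|_2\lesssim\zeta/\sqrt M$.

*The eigenvalues.* Since $\mathbf B_0$ has full column rank, $\widehat{\mathbf U}_0^\dagger\widehat{\mathbf U}_1$ is similar to $\mathbf B_0^\dagger\mathbf B_1=\mathbf D+\mathbf B_0^\dagger\mathbf X$. The eigenvalues of a perturbed $S\times S$ diagonal matrix can be matched to its diagonal entries within $2S-1$ times the norm of the perturbation [12, Ch. IV, Theorem 3.3]. Here that norm is $\lesssim\zeta/M$. Taking arguments proves the lemma. ∎

### B. Proof of Theorem 1

Apply Lemma 1 with $n=M-1$, $z_0=\omega_i$ and $Z=\{\omega_s:s\ne i\}$, for each $i$. The coefficient vectors form a left inverse of $\mathbf V_1$ with norm $\lesssim M^{-1/2}$. Hence $\chi\lesssim1$.

If $\Delta_{\min}\ge5/P^2$ and $P\ge4$, use instead the bound $\sigma_S^2\ge n-1/\Delta_{\min}$ for Vandermonde matrices with $n$ rows and nodes on the unit circle [13]. With $n=M-1\ge P^2/4$, it gives $\sigma_S^2(\mathbf V_0)\ge(M-1)/5$. So $\chi$ is bounded by an absolute constant.

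Each entry of $\mathbf y(t)\mathbf y(t)^H$ is a product of two Gaussian variables of variance $t_0\le Sp_{\max}+\sigma^2$. It is therefore subexponential with norm at most $C_1t_0$, where $C_1,C_2$ denote absolute constants. Bernstein's inequality in moment form and the triangle inequality give
$$
(\mathbb E|\xi_k|^q)^{1/q}\le C_2t_0\sqrt{q/L},\qquad2\le q\le L.
$$
By Minkowski's inequality, $(\mathbb E\|\boldsymbol\xi\|_2^q)^{1/q}\le C_2t_0\sqrt{2Mq/L}$. Markov's inequality with $q=2+\ln(1/\delta)$ shows that, with probability at least $1-\delta$,
$$
\zeta\lesssim\kappa(S+P\nu)\sqrt{\ln(2/\delta)/L},
$$
with an absolute implied constant. Under the hypothesis on $L$, the quantity $\zeta$ is small, and Lemma 3 gives error at most $\epsilon$. ∎

## Appendix B

### A. A Lipschitz Family of Subspaces

The span of the true and candidate steering vectors can change abruptly with $\boldsymbol\omega'$. We enclose it in a larger space that does not.

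**Lemma 4.** There are subspaces $\mathcal W(\boldsymbol\omega')\subset\mathbb C^P$ of dimension $4S$ that contain all $\mathbf a(\omega_i)$ and $\mathbf a(\omega_i')$. Their orthogonal projectors satisfy
$$
\|\boldsymbol\Pi(\boldsymbol\omega')-\boldsymbol\Pi(\boldsymbol\omega'')\|_2\le2\pi SM\max_i|\omega_i'-\omega_i''|_{\mathbb T}.
$$

*Proof.* For $|z|=1$, let $(\nabla_z\mathbf u)_k=u_{k+1}-zu_k$. These operators commute, and each shortens a vector by one entry. For $\mathbf s\in\mathbb T^{2S}$ and $n>2S$, let $\mathcal E_n(\mathbf s)\subset\mathbb C^n$ be the kernel of $\prod_l\nabla_{e(s_l)}$. It has dimension $2S$ and contains each vector $(e(ks_l))_{k=1}^n$.

Suppose that one root $z$ is replaced by $z'$. Given $\mathbf u$ in the old kernel, define $\mathbf u'$ by $u_1'=u_1$ and $\nabla_{z'}\mathbf u'=\nabla_z\mathbf u$. Then $\mathbf u'$ lies in the new kernel, and
$$
\nabla_{z'}(\mathbf u'-\mathbf u)=(z'-z)\mathbf u.
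$$
Thus $|u_k'-u_k|\le|z'-z|\,\|\mathbf u\|_1$, and $\|\mathbf u'-\mathbf u\|_2\le n|z'-z|\,\|\mathbf u\|_2$. The two kernels have equal dimension, so their projectors differ by at most $n|z'-z|$.

Now take
$$
\mathcal W(\boldsymbol\omega')=\mathcal E_{N_1}(\boldsymbol\omega,\boldsymbol\omega')\oplus\mathcal E_{N_2}(N\boldsymbol\omega,N\boldsymbol\omega'),
$$
with the summands placed on the inner and outer subarrays. Change the $S$ candidate DOAs one at a time, and use $N_1\le M$ and $N_2N=M$. ∎

### B. Proof of Theorem 2

Put $\boldsymbol\Xi=\mathbf R^{-1/2}\widehat{\mathbf R}\mathbf R^{-1/2}-\mathbf I$ and $\alpha=\sqrt{\ln(2\varrho/\delta)/L}$. By hypothesis, $\alpha$ is as small as we need.

*Concentration.* We first show that, with probability at least $1-\delta$,
$$
|\mathrm{tr}\,\boldsymbol\Xi|\lesssim\alpha\sqrt P,\qquad\sup_{\boldsymbol\omega'\in\mathcal N_\varrho}\|\boldsymbol\Pi(\boldsymbol\omega')\boldsymbol\Xi\boldsymbol\Pi(\boldsymbol\omega')\|_2\lesssim\alpha.\tag{8}
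$$
The first bound follows from Bernstein's inequality, since $L\,\mathrm{tr}\,\boldsymbol\Xi$ is a sum of $PL$ independent centered standard exponential variables.

For the second, let $\mathcal T$ be the set of unit vectors in $\bigcup_{\boldsymbol\omega'\in\mathcal N_\varrho}\mathcal W(\boldsymbol\omega')$, viewed in $\mathbb R^{2P}$. Let $0<s\le1$. Take a net of $\mathcal N_\varrho$ with mesh $s/(4\pi SM)$, and an $s/2$-net of the unit ball of each corresponding subspace. By Lemma 4, these points cover $\mathcal T$ at radius $s$. Their number is at most $(C\varrho/s)^S(6/s)^{8S}$. Dudley's entropy integral [14, Ch. 8] therefore bounds the Gaussian width by $w(\mathcal T)\lesssim\sqrt{\ln(2\varrho)}$.

We use the matrix deviation inequality [14, Sec. 9.1]. If $\mathbf G$ has $L$ independent standard real Gaussian rows and $\mathcal T$ is a symmetric set of unit vectors, then with probability at least $1-2\exp(-v)$,
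$$
\sup_{\mathbf u\in\mathcal T}\big|\|\mathbf{Gu}\|_2-\sqrt L\big|\lesssim w(\mathcal T)+\sqrt v.
$$
Take the rows of $\mathbf G$ to be the real representations of $\sqrt2\,\mathbf R^{-1/2}\mathbf y(t)$. Then
$$
1+\mathbf u^H\boldsymbol\Xi\mathbf u=\frac{\|\mathbf{Gu}\|_2^2+\|\mathbf G(j\mathbf u)\|_2^2}{2L},
$$
and $j\mathcal T=\mathcal T$. Choosing $v=\ln(4/\delta)$ proves (8).

*Comparison of costs.* The remainder is the standard "basic inequality" argument for M-estimators. Assume (8), and fix a candidate with $\boldsymbol\omega'\in\mathcal N_\varrho$. Let $\mathbf K=\mathbf R^{1/2}\mathbf R'^{-1}\mathbf R^{1/2}$ have eigenvalues $\lambda_k$, and put $b=\|\mathbf K-\mathbf I\|_F$. Then
$$
\mathcal L(\vartheta')-\mathcal L(\vartheta)=\sum_k(\lambda_k-1-\ln\lambda_k)+\mathrm{tr}\big((\mathbf K-\mathbf I)\boldsymbol\Xi\big).
$$

Both covariance matrices preserve $\mathcal W(\boldsymbol\omega')$ and act as scalars on its orthogonal complement. Hence $\mathbf K-\mathbf I=\beta\mathbf I+\mathbf J$, where $\beta=\sigma^2/\sigma'^2-1$ and $\mathbf J=\boldsymbol\Pi\mathbf J\boldsymbol\Pi$. We have
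$$
|\beta|\sqrt{P-4S}\le b,\qquad\|\mathbf J\|_F\le b+|\beta|\sqrt{4S}\le2b.
$$
By (8), the trace term has modulus at most
$$
|\beta|\,|\mathrm{tr}\,\boldsymbol\Xi|+2b\sqrt{4S}\,\|\boldsymbol{\Pi\Xi\Pi}\|_2\le C\alpha b.
$$
Since $\lambda-1-\ln\lambda\ge(\lambda-1)^2/(2\max(1,\lambda))$ for $\lambda>0$,
$$
\mathcal L(\vartheta')-\mathcal L(\vartheta)\ge\frac{b^2}{2(1+b)}-C\alpha b.\tag{9}
$$
In particular, the cost is bounded below over these candidates.

Suppose that the left side of (9) is at most $1/L$. For $b\ge1$, the right side is at least $b(1/4-C\alpha)>1/L$. So $b<1$, and $b^2/4\le C\alpha b+1/L$. This gives $b\lesssim\alpha$, and hence $b\le1/2$. Finally,
$$
\|\mathbf R^{-1/2}(\mathbf R'-\mathbf R)\mathbf R^{-1/2}\|_2=\|\mathbf K^{-1}-\mathbf I\|_2\le2b.\qquad∎
$$

## Appendix C

### A. Beams on the Two Subarrays

A *beam* is a function $F(\omega)=\mathbf u^H\mathbf a(\omega)$. It is *inner* or *outer* if $\mathbf u$ is supported on that subarray. Its output power is
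$$
\mathcal P(F)=\mathbf u^H\mathbf{Ru}=\sum_sp_s|F(\omega_s)|^2+\sigma^2\|F\|_2^2.
$$

Define the pseudometrics
$$
D_{\rm in}(\omega,\omega')=N|\omega-\omega'|_{\mathbb T},\qquad D_{\rm out}(\omega,\omega')=N_2|N(\omega-\omega')|_{\mathbb T}.
$$
Both are at most $M|\omega-\omega'|_{\mathbb T}$, and
$$
D_{\rm in}(\omega,\omega')\le\tfrac12\quad\Longrightarrow\quad D_{\rm out}(\omega,\omega')=M|\omega-\omega'|_{\mathbb T}.\tag{10}
$$

Lemma 1 provides inner beams $q(\omega)$ with $n=N_1$, and outer beams $q(N\omega)$ with $n=N_2$. We say that such a beam is *steered* to the DOA at which it is set to $1$. If its nulls are at distance at least $\gamma/8$ from that DOA, in the corresponding pseudometric, then
$$
\|F\|_\infty\lesssim1,\qquad\|F\|_2\lesssim P^{-1/2},\qquad\mathcal P(F)\lesssim p_{\max}(1+\nu).\tag{11}
$$

**Lemma 5.** Assume (2). Let $F$ and $G$ be beams whose product vanishes at every $\omega_s'$ and at every $\omega_s$ with $s\ne i$. Then
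$$
p_i|F(\omega_i)G(\omega_i)|\le2\eta\sqrt{\mathcal P(F)\mathcal P(G)}.
$$

*Proof.* Since $P>2S$, some nonzero vector is orthogonal to all true and candidate steering vectors. Evaluating both covariance matrices on it, (2) gives $|\sigma^2-\sigma'^2|\le\eta\sigma^2$.

Let $\mathbf u$ and $\mathbf v$ be the weights of $F$ and $G$. Then
$$
\mathbf u^H(\mathbf R-\mathbf R')\mathbf v=p_iF(\omega_i)\overline{G(\omega_i)}+(\sigma^2-\sigma'^2)\mathbf u^H\mathbf v.
$$
The left side and the last term each have modulus at most $\eta\sqrt{\mathcal P(F)\mathcal P(G)}$. ∎

### B. Proof of Theorem 3

**Step 1: coarse matching.** Suppose that no candidate DOA lies within $\gamma/(8M)$ of some $\omega_i$. Then all the other $2S-1$ true and candidate DOAs are at least that far from $\omega_i$. By (10), each is at distance at least $\gamma/8$ from $\omega_i$ in $D_{\rm in}$ or in $D_{\rm out}$.

Null those of the first kind with an inner beam and the rest with an outer beam, both steered to $\omega_i$. Lemma 5 and (11) give $p_{\min}\lesssim\eta p_{\max}(1+\nu)$. This contradicts (2) when $c$ is small.

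The $S$ arcs of radius $\gamma/(8M)$ about the true DOAs are disjoint. We may therefore relabel so that
$$
M|\omega_s'-\omega_s|_{\mathbb T}\le\gamma/8\quad\text{for all }s.\tag{12}
$$
This proves the first claim. For the second, fix $i$ and put $d=M|\omega_i'-\omega_i|_{\mathbb T}$.

**Step 2: counting aliases.** Define the set of *aliases* of source $i$, and the set of remaining sources, by
$$
\mathcal A=\{r\ne i:\ D_{\rm out}(\omega_r,\omega_i)<\gamma/4\},\qquad\mathcal O=\{1,\dots,S\}\setminus(\mathcal A\cup\{i\}).
$$
Distinct $r,s\in\mathcal A\cup\{i\}$ have $D_{\rm out}(\omega_r,\omega_s)<\gamma/2$. By (10) and [A3],
$$
D_{\rm in}(\omega_r,\omega_s)>1/2.\tag{13}
$$

Call an alias $r$ *masked* if $D_{\rm in}(\omega_r,\omega_s)\le1/4$ for some $s\ne r$. By (13), such an $s$ belongs to $\mathcal O$ and cannot serve two aliases. The number of masked aliases is therefore at most $\lfloor(S-1)/2\rfloor$.

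This bound equals $m-1$ unless $S=3$. The case of three sources with a masked alias is treated in Step 5. Until then, there are at most $m-1$ masked aliases.

**Step 3: a beam with small output power.** Put $\rho=(\gamma/8)\min(1,\nu^{1/(2m)})$. Let $f_0$ be the outer beam steered to $\omega_i$ with nulls at:

- $\omega_s$ and $\omega_s'$, for all $s\in\mathcal O$;
- $\omega_r$, for all masked $r$ with $D_{\rm out}(\omega_r,\omega_i)>\rho$.

By (12), nulls of the first kind are at outer distance at least $\gamma/8\ge\rho$ from $\omega_i$. There are at most $m-1$ nulls of the second kind. So $\Gamma\lesssim\rho^{1-m}$ in Lemma 1. Part 3 of that lemma gives $|f_0(\omega_r)|\lesssim1$ for the masked aliases that were not nulled.

With $K=\lfloor N_2/(8S)\rfloor$, define
$$
f(\omega)=\big[1-e(KN(\omega-\omega_i'))\big]f_0(\omega).
$$
This is still an outer beam, because $f_0$ does not use the last $K$ outer sensors. The bracket has modulus at most $\min(2,D_{\rm out}(\omega,\omega_i'))$. At $\omega_i$, its modulus is $2\sin(\pi Kd/N_2)\ge d/(4S)$. Hence
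$$
f(\omega_i')=0,\qquad\frac d{4S}\le|f(\omega_i)|\le d,\qquad\|f\|_\infty+\sqrt P\,\|f\|_2\lesssim\rho^{1-m}.
$$
Also, $|f(\omega_r)|\lesssim\rho+d$ for every masked $r$.

We cancel the unmasked aliases with the inner subarray. For each unmasked $r\in\mathcal A$, let $G_r$ be the inner beam steered to $\omega_r$ with nulls at $\omega_s$ and $\omega_s'$ for all $s\ne r$. These nulls are at inner distance at least $1/8$ from $\omega_r$, so (11) applies. Put
$$
F=f-\sum_{r\in\mathcal A\text{ unmasked}}f(\omega_r)\,G_r.
$$
The beam $F$ vanishes at the unmasked aliases, at $\omega_i'$, and at $\omega_s,\omega_s'$ for $s\in\mathcal O$. It agrees with $f$ at $\omega_i$ and at the masked aliases. Moreover, $\|F\|_2\lesssim\rho^{1-m}/\sqrt P$. Consequently,
$$
\mathcal P(F)\lesssim p_{\max}\big(d^2+\rho^2+\nu\rho^{2-2m}\big)\lesssim p_{\max}\big(d^2+\nu^{1/m}+\nu\big).\tag{14}
$$

**Step 4: the error bound.** Let $G$ be the inner beam steered to $\omega_i$ with nulls at $\omega_r$ and $\omega_r'$ for all $r\in\mathcal A$. By (12) and (13), it satisfies (11). The product $FG$ has the zeros required by Lemma 5. Using (14), we obtain
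$$
d\lesssim\kappa\eta\sqrt{1+\nu}\,\Big(d+\sqrt{\nu^{1/m}+\nu}\Big).
$$
For small $c$ in (2), the term containing $d$ on the right can be absorbed into the left side. Since $(1+\nu)(\nu^{1/m}+\nu)\lesssim(\nu^{1/(2m)}+\nu)^2$, this gives
$$
d\lesssim\kappa\eta\,(\nu^{1/(2m)}+\nu),
$$
as required.

**Step 5: three sources with a masked alias.** Let the sources be $i$, the masked alias $r$, and $s\in\mathcal O$ with $D_{\rm in}(\omega_r,\omega_s)\le1/4$. By (10) and [A3], $D_{\rm out}(\omega_r,\omega_s)\ge\gamma$. By (13), $D_{\rm in}(\omega_i,\omega_s)>1/4$.

Construct $f$ as in Step 3, but give $f_0$ nulls only at $\omega_s$ and $\omega_s'$. Then $\|f\|_\infty+\sqrt P\|f\|_2\lesssim1$.

Let $H_r$ be the inner beam steered to $\omega_r$ with nulls at $\omega_i,\omega_i'$. Let $H_s$ be the outer beam steered to $\omega_s$ with nulls at $\omega_i,\omega_i',\omega_r$. Both satisfy (11). The beam
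$$
F=f-f(\omega_r)\big[H_r-H_r(\omega_s)H_s\big]
$$
vanishes at $\omega_r$, $\omega_s$ and $\omega_i'$, and it agrees with $f$ at $\omega_i$. Hence $\mathcal P(F)\lesssim p_{\max}(d^2+\nu)$, which is (14) with $m=1$.

Finally, let $G$ be the inner beam steered to $\omega_i$ with nulls at $\omega_r,\omega_r',\omega_s,\omega_s'$. It satisfies (11), and $FG$ has the zeros required by Lemma 5. The calculation of Step 4 now applies. ∎
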